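\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{Approaching Clairvoyant Scheduling of Real-Time Jobs on Unreliable Workers:\\ The Worst-Case Speedup Is $\Theta(\log^* M)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A master serves real-time applications with $M$ specialized workers. In each frame, an application may generate a job, which counts only if \textit{all} its tasks finish within the frame. The workers are unreliable: the time that a task needs is revealed only when it finishes, and these times may be arbitrarily correlated within a frame. We ask how much faster the workers must be to make up for this ignorance. Assume that preemption is free and that frames are independent and identically distributed. For every fixed $\epsilon>0$, we give a randomized polynomial-time algorithm with speedup $O(\log^* M)$ that fulfills, up to an additive $\epsilon$ per application, any requirement that a \textit{clairvoyant} scheduler can fulfill at unit speed. Here $\log^*$ is the iterated logarithm. We also prove that speedup $\Omega(\log^* M)$ is necessary in the worst case, even with known distributions and unlimited computation. The same arguments settle randomized non-clairvoyant scheduling for total weighted completion time in the preemptive concurrent open shop. With at most $g$ tasks per job and task sizes at least one, the best competitive ratio is $\Theta(\log^* g)$. The best published upper bound that we know of is $O(\log g)$.
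\end{abstract}

\section{Introduction}

A job in a distributed computing network is split into tasks for specialized workers, and it is late as soon as one task is late. If task times are unpredictable, a worker may spend its time on jobs that are already doomed at other workers. The master would like to abandon those jobs early. However, it can discover them only by running tasks, and that consumes the time before the deadline.

Hsu, Huang, and Shieh \cite{hsu} formulated this problem for stochastic real-time jobs and $M$ unreliable workers. Since their master cannot foresee completions, they let it give each worker at most one task per frame. They obtained a feasibility-optimal algorithm that solves an NP-hard problem in every frame, and a tractable algorithm that keeps a $1/\sqrt{M}$ fraction of the feasibility region. This leaves a basic question. If workers may be shared among jobs, how much does it cost not to know the task times?

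Scheduling on shared specialized workers is known as the \textit{concurrent open shop}, a special case of the coflow model \cite{coflow}. Most prior research concerns total weighted completion time. With known sizes there is a 2-approximation \cite{mastrolilli}. Unknown sizes have been handled in systems by attained service \cite{aalo} and by sampling \cite{jajoo}, and a distribution-dependent guarantee is known without preemption \cite{mao}. Non-clairvoyant algorithms \cite{motwani} achieve constant ratios under general rate constraints when a job has a \textit{single} unknown size \cite{im,jager}. The closest works to ours are \cite{bhimaraju,lindermayr}, where a job has up to $g$ unknown sizes. The competitive ratio is $O(g)$ in \cite{bhimaraju} and $O(\log g)$ in \cite{lindermayr}. The matching lower bound in \cite{lindermayr} uses related machines and does not apply to specialized workers.

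In this paper, we measure the cost of ignorance by speedup, as in \cite{speed}, and determine its worst-case order when preemption is free. With speedup $O(\epsilon^{-1}\log^* g+\epsilon^{-22})$, where $g\le M$, a randomized polynomial-time algorithm comes within an additive $\epsilon$ of every requirement that is feasible for a clairvoyant scheduler (Theorem~\ref{thm:main}). It needs no statistics of the jobs or the workers. Conversely, some networks with correlated workers need speedup $\Omega(\log^* M)$ (Theorem~\ref{thm:lower}). The two proofs also give the tight ratio $\Theta(\log^* g)$ for total weighted completion time (Theorem~\ref{thm:completion}).

Several of our tools are standard: virtual queues \cite{neely}, charging of job weights \cite{baryehuda}, sampling of constraints \cite{clarkson}, second-moment bounds for mixtures \cite{ingster}, and doubling of deadlines \cite{hall}. The main new ingredient is Lemma~\ref{lem:local}. It lets the master act on very short, error-prone tests without a union bound over the workers.

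\section{System overview}

\subsection{Network model}

A master runs applications $A_1,\cdots,A_N$ on workers $W_1,\cdots,W_M$. Time is divided into frames $t=1,2,\cdots$ of unit length. At the start of frame $t$, application $A_i$ may generate one job, which has at most one task for each worker. Let $g\le M$ bound the number of tasks in a job. The task for $W_j$ has a \textit{size} $S_{i,j}(t)\in(0,\infty]$, the time it needs at unit speed. The size reflects both the workload and the state of the worker, and an infinite size models a failure. We put $S_{i,j}(t)=0$ if there is no such task.

The matrices $(S_{i,j}(t))_{i,j}$ are independent and identically distributed (i.i.d.) over frames and are independent of the scheduler's random choices. The entries of one matrix may depend on each other arbitrarily.

A worker with \textit{speedup} $s$ supplies $s$ units of service per frame. It may preempt its tasks and share its time among them at no cost. A job is completed if all its tasks finish in its frame, and otherwise it expires. As in \cite{hsu}, communication and decisions take no time.

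A \textit{clairvoyant} scheduler sees all sizes at the start of the frame. A \textit{non-clairvoyant} scheduler sees which tasks exist, and afterwards sees only when tasks finish.

\subsection{Problem formulation}

Let $e_i(t;\pi)\in\{0,1\}$ indicate that $A_i$ completes a job in frame $t$ under scheduling algorithm $\pi$, and let
\begin{align*}
\mathscr{N}_i(\pi)=\liminf_{n\to\infty}\frac1n\sum_{t=1}^n E[e_i(t;\pi)].
\end{align*}
Algorithm $\pi$ \textit{fulfills} requirement $\mathbf r=(r_1,\cdots,r_N)\in[0,1]^N$ if $\mathscr N_i(\pi)\ge r_i$ for all $i$.

\begin{define}
The \textbf{clairvoyant feasibility region} $\mathbf R_{\max}$ consists of the requirements that some clairvoyant algorithm fulfills at unit speed.
\end{define}

This region contains the one in \cite{hsu}, whose task completion probabilities are $\Pr[S_{i,j}(t)\le1]$ given that the task exists.

\begin{define}
A non-clairvoyant algorithm $\pi$ is \textbf{$\epsilon$-optimal} if, when given any $\mathbf r\in\mathbf R_{\max}$, it achieves $\mathscr N_i(\pi)\ge r_i-\epsilon$ for all $i$.
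\end{define}

Our goal is the least speedup at which an $\epsilon$-optimal algorithm exists. Logarithms have base 2, and $\log^*x$ is the number of times that $\log$ must be applied to $x$ to reach a value at most one.

\section{Scheduling algorithm design}

Section~\ref{sub:queue} reduces the problem to one frame. Section~\ref{sub:charge} explains how jobs are abandoned. Sections~\ref{sub:task} and~\ref{sub:load} develop two steps, each of which shrinks a parameter to a polylogarithm of itself in constant time (for fixed $\epsilon$). Section~\ref{sub:all} combines them.

\subsection{Virtual queueing network}\label{sub:queue}

Consider one frame in which job $i$ has a weight $w_i\ge0$, and let $\bar w=\sum_i w_i$. A set of jobs is \textit{feasible} if its sizes add up to at most one at every worker.

\begin{define}
A non-clairvoyant algorithm for one frame has \textbf{loss $\epsilon$} if, for all fixed sizes and weights and every fixed feasible set, the jobs of that set that it does not complete have expected weight at most $\epsilon\bar w$.
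\end{define}

\begin{proposition}\label{prop:queue}
Let $Q_i(1)=0$ and $Q_i(t+1)=\max\{Q_i(t)+r_i-\epsilon-e_i(t;\pi),0\}$. Suppose that in each frame $\pi$ runs an algorithm of loss $\epsilon\le1$ with weights $Q_i(t)$. Then $\pi$ is $\epsilon$-optimal.
\end{proposition}
\begin{proof}
For fixed weights $\mathbf q\ge0$, let $OPT(\mathbf q)$ be the largest weight of a feasible set in a frame. The jobs completed at unit speed form a feasible set, so $\mathbf r\in\mathbf R_{\max}$ implies $\sum_iq_ir_i\le E[OPT(\mathbf q)]$. Frame $t$ is independent of $\mathbf Q(t)$. Hence
\begin{align*}
E\Big[\sum_iQ_i(t)e_i(t;\pi)\,\Big|\,\mathbf Q(t)\Big]\ge\sum_iQ_i(t)(r_i-\epsilon).
\end{align*}
It follows that $E[\sum_iQ_i^2(t)]$ grows by at most $4N$ per frame, and so $E[Q_i(n+1)]\le2\sqrt{Nn}$. The claim follows from $\sum_{t\le n}e_i(t;\pi)\ge n(r_i-\epsilon)-Q_i(n+1)$.
\end{proof}

\subsection{Probes and charges}\label{sub:charge}

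From now on we fix one frame and ignore jobs of weight zero. Rather than running at speedup $s$ for one time unit, we run at unit speed for $s$ time units. For the analysis we fix a feasible set and call its jobs \textit{good}. The algorithm does not know this set. Put $\eta=\epsilon/80$.

To \textit{probe} a task of size $S$ to depth $d$ is to run it for time $\min\{S,d\}$, which reveals that number. We account for every run as if the task started from scratch; the real worker idles through any part that it has already done. A task is \textit{open} until the algorithm \textit{closes} it, which happens only when it has finished or has been probed to depth one. Closed tasks of good jobs are therefore finished.

Every job starts \textit{alive}. Workers may \textit{charge} alive jobs, and a job is dropped as soon as its charges add up to its weight. No single charge to job $i$ will exceed $w_i$. Consequently,
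\begin{align}
\text{all charges in the frame add up to at most }2\bar w. \label{eq:budget}
\end{align}
It thus suffices that a small \textit{share} of the charges goes to good jobs.

Both steps proceed in rounds. In a round, the workers first run tasks in parallel. Then they take \textit{turns} in the order $W_1,\cdots,W_M$, and a worker may charge during its turn. A job that was alive at the start of the round may have been dropped by then. The master carries out the turns, so they take no time.

\subsection{Reducing the number of tasks}\label{sub:task}

Alg.~\ref{alg:task} disposes of short tasks. It uses \textit{weighted round robin} with budget $\beta$ on truncated sizes $x_i$. This serves the unfinished truncated tasks at rates proportional to the weights for time $\beta$. Task $i$ receives $\min\{x_i,\theta w_i\}$ for some \textit{level} $\theta$, where $\theta=\infty$ if $\sum_ix_i\le\beta$.

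\begin{algorithm}[t]
\tcc{Every worker $W_j$ performs as follows:}
$\beta\leftarrow1/(\eta H)$, and write $x_i=\min\{S_{i,j},1/H^2\}$\;
Put each open task into one of $H$ lanes, independently and uniformly\;
\For{round $h=1$ \KwTo $H$}{
Pick a uniformly random lane, run weighted round robin on its tasks of alive jobs, and let $\theta$ be the level\;
In its turn, if $\theta<\infty$ and the jobs still alive received at least $\beta/2$ in that run, charge each of them $\min\{x_i/\theta,w_i\}$\;
}
Run weighted round robin on the tasks of alive jobs in every lane, one lane after another\;\label{line:final}
Drop each job $i$ that received less than $x_i$ in Line~\ref{line:final}, and close the finished tasks\;\label{line:drop}
\caption{Task reduction with integer parameter $H\ge1$.}
\label{alg:task}
\end{algorithm}

\begin{lemma}\label{lem:task}
Alg.~\ref{alg:task} takes time $2/\eta$ and leaves each worker at most $H^2/\eta$ open tasks of alive jobs. Let $V$ be the sum, over the open tasks of alive jobs at the start, of the weight of the task's job. Let $C$ be the total charge in the step. Then the charges to good jobs, plus the weight of the good jobs dropped in Line~\ref{line:drop}, have expectation at most $36\eta E[C]+2^{-H/2}V$.
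\end{lemma}
\begin{proof}
See Appendix~\ref{app:task}.
\end{proof}

Initially $V\le g\bar w$, so one step leaves about $\log^2g$ tasks per worker. We cannot simply repeat it with a smaller $H$, because $V$ may remain of order $g\bar w$. The next step removes this obstacle.

\subsection{Reducing the load}\label{sub:load}

Each worker lists the jobs for which it has an open task, in a fixed order of non-increasing weight. A \textit{prefix} $I$ is a non-empty initial segment of the list, and $\omega(I)$ is the smallest weight in it. At worker $W_j$, the \textit{load} of $I$ on a set $\A$ of jobs is $\sum_{i\in I\cap\A}\min\{S_{i,j},1\}$. Define
\begin{align*}
\omega_j(\A,m)=\max\{\omega(I):I\text{ has load}>m\text{ on }\A\},
\end{align*}
where the maximum of the empty set is zero. If $W_j$ probes the jobs of $\A$ to depth one in list order for time $m$, then the jobs left over have weight at most $\omega_j(\A,m)$. We aim to lower $m$ while keeping $\sum_j\omega_j(\A,m)$ small.

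Given $m$, set
\begin{align*}
L=\Big\lceil\frac{100\log m}{\eta}\Big\rceil,\quad T=L^4,\quad\delta=\frac{64}{\eta T},\quad\ell=L^{-9},
\end{align*}
and assume $m\ge L^{11}$. We describe the rule of one worker $W_j$, with all sets restricted to its list. Write $x_i=\min\{S_{i,j},\ell\}$ and $x(X)=\sum_{i\in X}x_i$. There are rounds $h=0,\cdots,T$. Let $\A_h$ be the set of alive jobs at the start of round $h$, let $\A'_h$ be that set at the worker's turn, and let $\A_{T+1}$ be that set at the end of the step.

Alg.~\ref{alg:load} draws a sample $G$ in round 0. Each later round finds a prefix $I_h$ and a \textit{witness set} $F_h\subseteq I_h$, and then \textit{succeeds} or \textit{fails} according to a short test. Round 0 counts as successful, with $I_0=F_0=\emptyset$ and $\omega(I_0)=\infty$.

\begin{define}\label{def:cert}
A prefix $I$ is \textbf{certified} in round $h$ if $x((G\cap I)\setminus\A'_0)\le2$ and
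\begin{align*}
x\Big((G\cap I\cap\A'_0)\cup\bigcup_{h'}F_{h'}\Big)\ge\frac1\eta,
\end{align*}
where $h'$ ranges over the successful rounds $h'\le h$ with $I_{h'}\subseteq I$.
\end{define}

If round $h$ succeeds and some prefix is certified in it, let $I^*_h$ be the shortest such prefix and put
\begin{align}
z_h=\min\{\omega(I^*_h),\omega(I_h)\}. \label{eq:z}
\end{align}
Otherwise put $z_h=0$. The worker can compute $z_h$. Indeed, the minimality of $I^*_h$ gives $x(G\cap I^*_h\cap\A'_0)<1/\eta+\ell$. Hence $x(G\cap I^*_h)\le1/\eta+3$, and round 0 has probed all of $G\cap I^*_h$. Note also that the job charged in Alg.~\ref{alg:load} is alive and has weight at least $z_\tau$.

\begin{algorithm}[t]
\tcc{Every worker is independently passive with probability $1/2$, and then does nothing. Otherwise it is active and performs as follows:}
Draw $\tau$ uniformly from $\{0,\cdots,T\}$\;
In round 0, put each job of $\A_0$ into $G$ independently with probability $1/m$, and probe $G$ to depth $\ell$ in list order for time $1/\eta+3$\;
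In its turn, if $\tau=0$ and $z_0>0$, charge $z_0$ to one job of $G\cap I^*_0\cap\A'_0$, drawn in proportion to $x_i$\;
\For{round $h=1$ \KwTo $T$}{
\lIf{$h\equiv1\pmod L$}{$k\leftarrow0$}
Select each job of $\A_h\setminus(F_1\cup\cdots\cup F_{h-1})$ independently with probability $2^{-k}$, and probe the selected jobs to depth $\ell$ in list order for time $\delta$\;
Among the jobs whose probes ended, choose a set $F_h$ of fewest jobs with $x(F_h)\ge\delta/16$; if there is none, set $F_h=\emptyset$, declare failure, and go to Line~\ref{line:fail}\;
Let $I_h$ be the prefix up to the last job whose probe ended\;
$d_h\leftarrow\eta\delta/(12|F_h|\log m)$, and write $y_i=\min\{x_i,d_h\}$\;
Give the jobs of $I_h\cap\A_h$ independent uniform labels in $[0,1]$, and probe those with label at most $\eta\delta/22$ to depth $\min\{\ell,d_h\}$ in increasing label order for time $\delta$\;\label{line:test}
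In its turn, let $Z_h$ be the jobs of $\A'_h$ whose probes in Line~\ref{line:test} ended, and declare success if $y(Z_h)\ge\delta/4$ and failure otherwise\;
If $\tau=h$ and $z_h>0$, charge $z_h$ to one job of $Z_h$, drawn in proportion to $y_i$\;
If the round failed, $k\leftarrow k+1$\;\label{line:fail}
}
\caption{Load reduction with parameter $m$.}
\label{alg:load}
\end{algorithm}

The underlying idea is as follows. A worker that has seen load $1/\eta$ on jobs that are still alive can charge safely, since at most one unit of that load is good. But other workers may drop those jobs first, again and again, and there is no time to start over. Alg.~\ref{alg:load} therefore keeps old witnesses even after they are dropped, and uses a short test to find an alive job to charge. Among very many workers, some tests will be misleading. The test is tuned so that being misled in round $h$ is much less likely than having drawn all of $F_h$ into $G$ by luck. With that luck, the worker would have been entitled to charge in an earlier round. Mistaken charges are thus a small share of \textit{each worker's own} expected charge, however small that expectation is.

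\begin{lemma}\label{lem:local}
Fix sets $\A_0\supseteq\A'_0\supseteq\A_1\supseteq\cdots\supseteq\A'_T\supseteq\A_{T+1}$, and let an active worker run Alg.~\ref{alg:load} as if these were the alive sets.
\begin{itemize}
\item[(a)] Its expected charge to good jobs is at most $2\eta E[z_\tau]$.
\item[(b)] If a prefix $I$ has load at most $m$ on $\A_0$ and more than $L^{11}$ on $\A_{T+1}$, then $E[z_\tau]\ge\omega(I)/3$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

In the network, the alive sets are not fixed. However, a worker charges only once in the step and influences nobody before then. This yields the next lemma.

\begin{lemma}\label{lem:load}
Alg.~\ref{alg:load} takes time $O(1/\eta)$. If $C$ is its total charge, then its expected charge to good jobs is at most $2\eta E[C]$. Moreover,
\begin{align*}
E\Big[\sum_j\omega_j(\A_{T+1},L^{11})\Big]\le\sum_j\omega_j(\A_0,m)+28\bar w.
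\end{align*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:load}.
\end{proof}

\subsection{The complete scheduling algorithm}\label{sub:all}

\begin{algorithm}[t]
Run Alg.~\ref{alg:task} with $H=\lceil2\log(g/\eta)\rceil$\;\label{line:first}
$K\leftarrow H^2/\eta$, \ $m\leftarrow K$, \ $R\leftarrow0$, and fix the workers' lists\;
\While{$m>(101/\eta)^{22}$}{
Run Alg.~\ref{alg:load} with parameter $m$\;
$m\leftarrow L^{11}$, \ $R\leftarrow R+28$\;
}
Every worker probes its open tasks of alive jobs to depth one in list order for time $m$, and closes those whose probes ended\;\label{line:pass}
\While{$K>K^*:=\max\{R/\eta,\,2/\eta^2,\,2^{30}\}$}{
Run Alg.~\ref{alg:task} with $H=\lceil4\log K\rceil$\;
$K\leftarrow H^2/\eta$\;
}
Every worker probes its open tasks of alive jobs to depth one and closes them\;\label{line:last}
\caption{Scheduling algorithm for one frame.}
\label{alg:all}
\end{algorithm}

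\begin{theorem}\label{thm:main}
For $0<\epsilon\le1$, Alg.~\ref{alg:all} has loss $\epsilon$ and needs speedup
\begin{align*}
O(\epsilon^{-1}\log^*g+\epsilon^{-22}).
\end{align*}
Its number of arithmetic operations is polynomial in $N$, $M$, and $1/\epsilon$. With the weights of Proposition~\ref{prop:queue}, it is an $\epsilon$-optimal scheduling algorithm.
\end{theorem}
\begin{proof}
We first bound the time. The first loop replaces $m$ by at most $\max\{(101/\eta)^{22},(\log m)^{22}\}$, which is less than $m$. In particular, $m\ge L^{11}$ holds whenever Alg.~\ref{alg:load} is called. The second loop replaces $K$ by at most $\max\{\eta^{-2},\lceil4\log K\rceil^4\}\le K/2$. Both loops therefore run $O(\log^*(g/\eta))$ times, and $R=O(\log^*(g/\eta))$. Each step takes time $O(1/\eta)$. Line~\ref{line:pass} takes time $O(\eta^{-22})$, and Line~\ref{line:last} takes time at most $K^*$. The sum is the stated speedup. There are polynomially many rounds, and each needs only sampling, sorting, and summation.

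We now bound the loss, applying each lemma conditionally on the state at the start of its step. After Line~\ref{line:first}, every load on the alive set $\A$ is at most $K$, so $\omega_j(\A,m)=0$ for all $j$. Let $\omega_j$ be the value of $\omega_j(\A,m)$ at Line~\ref{line:pass}. Lemma~\ref{lem:load} gives $E[\sum_j\omega_j]\le R\bar w$. After Line~\ref{line:pass}, every alive job with an open task at $W_j$ has weight at most $\omega_j$.

In each iteration of the second loop we thus have $V\le K\sum_j\omega_j$ and $2^{-H/2}V\le\sum_j\omega_j/K$. Since $K$ at least halves each time, these terms have total expectation at most $2R\bar w/K^*\le2\eta\bar w$. In Line~\ref{line:first} we have $V\le g\bar w$ and $2^{-H/2}V\le\eta\bar w$.

A good job that stays alive is completed. A job that is dropped by charges has weight at most its charges. By Lemmas~\ref{lem:task} and~\ref{lem:load} and Eq.~(\ref{eq:budget}), the good jobs that are not completed have expected weight at most $36\eta\cdot2\bar w+3\eta\bar w\le\epsilon\bar w$.
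\end{proof}

\begin{remark}
The constants, including the exponent 22, are far too large for practice, and we have not tried to reduce them. The theorem concerns how the speedup grows with the network.
\end{remark}

\section{Optimality results}

The iterated logarithm cannot be removed.

\begin{theorem}\label{thm:lower}
For every integer $D\ge1$, there is a network with $\log^*(NM)=O(D)$ and $(0.95,\cdots,0.95)\in\mathbf R_{\max}$ in which every non-clairvoyant algorithm $\pi$ with speedup at most $D/4$ has $\min_i\mathscr N_i(\pi)\le0.1$. This holds even if $\pi$ is randomized, knows the distribution of the sizes, and has unlimited computing power.
\end{theorem}
\begin{proof}
We repeatedly hide a hard instance among a large number of workers that only appear to be overloaded. See Appendix~\ref{app:lower}.
\end{proof}

Hence, for fixed $0<\epsilon<0.85$, the least speedup that permits $\epsilon$-optimal scheduling in all networks with at most $M$ workers is $\Theta(\log^*M)$.

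We finally consider the preemptive concurrent open shop without frames. Jobs with weights $w_i$ are released over time, all task sizes are finite and at least one, and the cost is $\sum_iw_iC_i$, where $C_i$ is the completion time of job $i$. The \textit{competitive ratio} is the supremum, over fixed instances, of the expected cost divided by the clairvoyant optimum. There is no speedup.

\begin{theorem}\label{thm:completion}
On instances with at most $g$ tasks per job, the best competitive ratio of a randomized non-clairvoyant algorithm is $\Theta(\log^*g)$ as $g\to\infty$. The lower bound holds with unit weights and all jobs released at time zero.
\end{theorem}
\begin{proof}
Let $s$ be the speedup in Theorem~\ref{thm:main} for $\epsilon=1/4$. Starting at time one, run phases $k=0,1,\cdots$. Phase $k$ applies Alg.~\ref{alg:all}, with time unit $2^k$, to the released unfinished jobs. It lasts between $2^k$ and $s2^k$, so it starts no earlier than $2^k$ and ends by $s2^{k+1}$.

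Let $C^*_i\ge1$ be the optimal completion times and $OPT$ the optimal cost. Let $v_k$ be the expected weight of all jobs unfinished after phase $k$, with $v_{-1}=\sum_iw_i\le OPT$. The jobs with $C^*_i\le2^k$ are released by phase $k$ and are feasible in its time unit. Thus
\begin{align*}
v_k\le\sum_{i:C^*_i>2^k}w_i+\frac{v_{k-1}}4.
\end{align*}
Multiply by $2^k$ and sum over $0\le k\le n$. Then $Y_n=\sum_{k=-1}^n2^kv_k$ satisfies $Y_n\le v_{-1}/2+2\,OPT+Y_n/2$, and so $Y_n\le5\,OPT$. The expected cost is at most $\sum_{k\ge0}s2^{k+1}v_{k-1}\le20s\cdot OPT$.

For the lower bound, take the random instance $\mathcal I_D$ of Appendix~\ref{app:lower}. Its optimum is always at most $1.05N$, whereas every non-clairvoyant algorithm has expected cost at least $0.9ND/4$. Some realization therefore forces a ratio of at least $D/5$. Rescaling time makes all sizes at least one, and $\log^*g\le\log^*M=O(D)$.
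\end{proof}

\section{Concluding remarks}

On specialized workers with free preemption, the worst-case cost of not knowing the task times is unbounded but grows only as an iterated logarithm. Two questions remain open. First, a flow in the coflow model occupies two ports at once. Our lower bound applies there, with one pair of ports for each worker, but our upper bound relies on each worker choosing its probes alone. Second, our benchmark is clairvoyant. We do not know whether a constant speedup lets a tractable algorithm approach the smaller region of the best non-clairvoyant scheduler.

\appendices

\section{Proof of Lemma~\ref{lem:task}}\label{app:task}

Here and in Appendix~\ref{app:local} we use two facts about a sum $X$ of independent variables in $[0,d]$. Its variance is at most $d\,E[X]$, and the Chernoff bound gives
\begin{align}
\Pr[X\ge a]\le2^{-a/d}\quad\text{if }a\ge2e\,E[X]. \label{eq:chernoff}
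\end{align}

The step takes time $2H\beta=2/\eta$. An open task of a job that survives the step received $1/H^2$ in Line~\ref{line:final}, which lasts $1/\eta$. Hence a worker has at most $H^2/\eta$ such tasks.

Call a worker \textit{sound} if, in each of its lanes, the $x_i$ of the good jobs add up to at most $6/H=6\eta\beta$. By Eq.~(\ref{eq:chernoff}), a worker is unsound with probability at most $H2^{-6H}$. Its charges and drops add up to at most $H+1$ times its contribution to $V$. So unsound workers contribute at most $H(H+1)2^{-6H}V\le2^{-4H}V$ in expectation.

When a sound worker charges, the total is at least $\beta/(2\theta)$, and the good jobs get at most $6\eta\beta/\theta$. Such charges to good jobs therefore add up to at most $12\eta C$.

It remains to bound the drops. Fix a lane of any worker. Let $\theta_h$ be the level that it would have in round $h$ if picked, and let $c_h$ be the total that it would then charge. Let $\theta_{H+1}$ be its level in Line~\ref{line:final}, and put $\phi_h=\beta/\theta_h$. The sequence $\phi_h$ is non-increasing, and $\phi_1$ is at most the lane's contribution to $V$.

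In each round, either $c_h\ge\phi_h/2$, or $\theta_h<\infty$ and the surviving jobs would receive less than $\beta/2$ at level $\theta_h$. In the second case they would receive less than $\beta$ at level $2\theta_h$, so $\phi_{h+1}\le\phi_h/2$. One of the two cases occurs at least $H/2$ times. Hence
\begin{align*}
\phi_{H+1}\le2^{-H/2}\phi_1+\frac4H\sum_{h=1}^Hc_h.
\end{align*}
The worker's pick in round $h$ is independent of $c_h$, and it is this lane with probability $1/H$. Summing over all lanes of all workers gives $E[\sum\phi_{H+1}]\le2^{-H/2}V+4E[C]$.

A job $i$ dropped by a lane received $\theta_{H+1}w_i$ in it. At a sound worker, the good jobs dropped by the lane thus have weight at most $6\eta\phi_{H+1}$. Adding the three contributions gives
\begin{align*}
36\eta E[C]+(6\eta2^{-H/2}+2^{-4H})V,
\end{align*}
which is at most the claimed bound.

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

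The alive sets are fixed. So the sets $I_h$, $F_h$, $Z_h$ and the successes do not depend on $G$ or $\tau$, and the values $z_h$ do not depend on $\tau$. In particular, $E[z_\tau]=\sum_hE[z_h]/(T+1)$.

\subsection{Part (a)}

Call a round $h\ge1$ with $F_h\ne\emptyset$ \textit{misleading} if the good jobs with label at most $\eta\delta/22$ have $y$-sum at least $\eta\delta/4$. A charge in a round $h\ge1$ that is not misleading goes to a good job with probability at most $\eta$, because $y(Z_h)\ge\delta/4$. The same holds in round 0, where the job is drawn from a set of $x$-sum at least $1/\eta$. It remains to bound the charges in misleading rounds.

Fix $h\ge1$. Condition on the history $\mathcal H$ that consists of the selections and labels of rounds $1,\cdots,h-1$ and the selection of round $h$. It determines $F_h$, and we may assume $f=|F_h|\ge1$. Given $\mathcal H$, each $z_{h'}$ with $h'<h$ is a function $z_{h'}(G)$ of $G$ alone, and $G$ keeps its original distribution.

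The $y_i$ of the good jobs add up to at most one, and each is at most $d_h$. Since $22/4\ge2e$, Eq.~(\ref{eq:chernoff}) gives
\begin{align}
\Pr[h\text{ misleading}\mid\mathcal H,G]\le2^{-\eta\delta/(4d_h)}=m^{-3f}. \label{eq:mislead}
\end{align}

Let $I$ be the shortest prefix that would be certified in round $h$ if round $h$ succeeded. Put $\bar z(G)=\omega(I)$, or $\bar z(G)=0$ if there is no such prefix. Then $z_h\le\bar z(G)$. We claim that
\begin{align}
\bar z(G)\le\sum_{h'<h}z_{h'}(G\cup F_h). \label{eq:switch}
\end{align}
Assume that $I$ exists. Let $h'<h$ be the last successful round with $I_{h'}\subseteq I$; round 0 is such a round. Replace $G$ by $G\cup F_h$. Since $F_h\subseteq\A_h\subseteq\A'_0$, the first condition of Definition~\ref{def:cert} is unaffected. The only witness set that counts for $I$ in round $h$ and not in round $h'$ is $F_h$. It counts only if $I_h\subseteq I$, and then it lies in $(G\cup F_h)\cap I\cap\A'_0$. Thus $I$ is now certified in round $h'$. By Eq.~(\ref{eq:z}), $z_{h'}(G\cup F_h)\ge\omega(I)$, which proves Eq.~(\ref{eq:switch}).

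The set $G\cup F_h$ is distributed as $G$ conditioned on $F_h\subseteq G$, an event of probability $m^{-f}$. Therefore
\begin{align*}
E[z_h\mathbf 1_{h\text{ misleading}}\mid\mathcal H]
&\mathop{\le}^{(i)}m^{-3f}E[\bar z(G)\mid\mathcal H]\\
&\mathop{\le}^{(ii)}m^{-3f}m^f\sum_{h'<h}E[z_{h'}\mid\mathcal H],
\end{align*}
where (i) follows from Eq.~(\ref{eq:mislead}) and (ii) from Eq.~(\ref{eq:switch}). Use $f\ge1$, take expectations, sum over $h$, and divide by $T+1$. The expected charge in misleading rounds is then at most $Tm^{-2}E[z_\tau]\le\eta E[z_\tau]$. This proves (a).

\subsection{Part (b)}

Since $x_i\ge\ell\min\{S_{i,j},1\}$, we have $L^2\le x(I\cap\A_h)\le m$ for all $h$. Split the rounds $1,\cdots,T$ into $L^3$ \textit{epochs} of $L$ rounds, so that $k$ is reset at the start of each. Call an epoch \textit{calm} if $x(I\cap\A_h)$ loses at most a $1/L$ fraction of its value during it. At most $L\ln m\le L^2$ epochs are not calm.

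Fix a calm epoch, and let $\Lambda\ge L^2$ be the value of $x(I\cap\A_h)$ at its start. Let $k^*$ be the integer with $2\delta\le2^{-k^*}\Lambda<4\delta$. Because $1\le1/\delta\le T\le m$, we have $0\le k^*\le2\log m\le L/50$.

Consider a round $h$ of this epoch with $k\le k^*$, and condition on the earlier rounds. We show that, except with probability $79\ell/\delta$, we have $I_h\subseteq I$, and the round succeeds if $k=k^*$. Each probability below follows from Chebyshev's inequality for independent terms in $[0,\ell]$.

Let $U=(I\cap\A_h)\setminus(F_1\cup\cdots\cup F_{h-1})$. The witness sets have total $x$-sum at most $T\delta\le L$, so $x(U)\ge3\Lambda/4$. The selected jobs of $U$ have expected $x$-sum at least $3\delta/2$. Except with probability $6\ell/\delta$, that sum exceeds $\delta$, and then $I_h\subseteq I$.

Now let $k=k^*$. Let $U^-$ be the shortest initial segment of $U$ with $x(U^-)\ge\Lambda/8$. Choose a weighted median $\xi\le\ell$, so that the jobs of $U^-$ with $x_i\ge\xi$ have $x$-sum at least $\Lambda/16$, and so do those with $x_i\le\xi$.
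\begin{itemize}
\item The selected jobs of $U^-$ have expected $x$-sum at most $0.6\delta$. Except with probability $15\ell/\delta$, the sum is at most $0.8\delta$. Then all their probes end, as does the next one, and so $U^-\subseteq I_h$.
\item The selected jobs of $U^-$ with $x_i\ge\xi$ have expected $x$-sum at least $\delta/8$. Except with probability $32\ell/\delta$, the sum is at least $\delta/16$. Then $F_h$ exists and $|F_h|\le\lceil\delta/(16\xi)\rceil\le\delta/(8\xi)$.
\end{itemize}
On these events, $d_h\ge2\eta\xi/(3\log m)\ge64\xi/L$. The jobs of $U^-$ with $x_i\le\xi$ thus have $y_i\ge64x_i/L$, and
\begin{align*}
Y:=y(I_h\cap\A_h)\ge\frac{64}L\cdot\frac\Lambda{16}=\frac{4\Lambda}L\ge4L.
\end{align*}
Since the epoch is calm, $y(I_h\cap\A'_h)\ge Y-\Lambda/L\ge3Y/4$. Consider the jobs with label at most $\delta/(2Y)$, which is below $\eta\delta/22$.
\begin{itemize}
\item Their expected $y$-sum is $\delta/2$. Except with probability $2\ell/\delta$, the sum is at most $\delta$, and all their probes end.
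\item Those in $\A'_h$ have expected $y$-sum at least $3\delta/8$. Except with probability $24\ell/\delta$, the sum is at least $\delta/4$.
\end{itemize}
Then the round succeeds, as claimed.

Over all rounds, an exception occurs with probability at most $79T\ell/\delta\le1/L\le0.01$. Suppose that none occurs. In a calm epoch, $k$ then never exceeds $k^*$, so at most $L/50$ rounds fail. Hence at least $0.97T$ rounds succeed with $I_h\subseteq I$. Their witness sets are disjoint, and any $\lceil T/4\rceil$ of them have total $x$-sum at least $T\delta/64=1/\eta$.

Independently, Markov's inequality gives $x(G\cap I)\le2$ with probability at least $1/2$. In that case $I$ is certified in at least $0.7T$ of these rounds, and $z_h\ge\omega(I)$ in each of them. Therefore
\begin{align*}
E[z_\tau]\ge0.99\cdot\frac12\cdot\frac{0.7T}{T+1}\,\omega(I)\ge\frac{\omega(I)}3.
\end{align*}

\section{Proof of Lemma~\ref{lem:load}}\label{app:load}

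The step takes time $1/\eta+3+2T\delta=129/\eta+3$.

Fix a worker $W_j$, and condition on the random choices of all other workers. Let $\A^{-j}$ denote the sequence of alive sets that results when $W_j$ is passive. This sequence is fixed. When $W_j$ is active, the actual alive sets agree with it up to the turn of $W_j$ in round $\tau$. So the charge $C_j$ of $W_j$ is exactly its charge against the fixed sequence, and Lemma~\ref{lem:local} applies. Summing part (a) over $j$ bounds the charges to good jobs.

For $\A\subseteq\A_0$, let $u_j(\A)$ be the largest $\omega(I)$ over the prefixes $I$ of $W_j$ with load at most $m$ on $\A_0$ and more than $L^{11}$ on $\A$, or zero if there is none. Then
\begin{align*}
\omega_j(\A,L^{11})\le\omega_j(\A_0,m)+u_j(\A),
\end{align*}
and it suffices to show $E[\sum_ju_j(\A_{T+1})]\le28\bar w$.

Let $\mathcal P$ be the set of passive workers. If $j\in\mathcal P$, then $\A_{T+1}=\A^{-j}_{T+1}$. A worker is equally likely to be passive or active, independently of $\A^{-j}$. Hence Lemma~\ref{lem:local}(b) and Eq.~(\ref{eq:budget}) give
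\begin{align}
E\Big[\sum_{j\in\mathcal P}u_j(\A_{T+1})\Big]\le3\sum_jE[C_j]\le6\bar w. \label{eq:passive}
\end{align}

We now pass from the passive workers to all workers. Fix $v>0$. Let $n(v)$ be the number of jobs of weight at least $v$, and put $X(\A)=\{j:u_j(\A)\ge v\}$. This set depends only on which of those $n(v)$ jobs are in $\A$, so it takes at most $2^{n(v)}$ values. Every fixed set $X$ of workers satisfies
\begin{align*}
E\big[2^{|X|/4-|X\cap\mathcal P|}\big]=\big(2^{1/4}\cdot3/4\big)^{|X|}\le1.
\end{align*}
By Jensen's inequality, the maximum of $|X(\A)|/4-|X(\A)\cap\mathcal P|$ over all $\A$ has expectation at most $n(v)$. In particular,
\begin{align*}
E|X(\A_{T+1})|\le4E|X(\A_{T+1})\cap\mathcal P|+4n(v).
\end{align*}
Integrate over $v>0$, and note that $\int_0^\infty n(v)\,dv=\bar w$. With Eq.~(\ref{eq:passive}), we obtain $E[\sum_ju_j(\A_{T+1})]\le24\bar w+4\bar w$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

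Put $\gamma=1/(20D)$. We construct random instances $\mathcal I_0,\cdots,\mathcal I_D$ at unit speed. In each of them the set of tasks is fixed, every job has a task, and all sizes are multiples of $1/\kappa$ in $(0,1]$ for some integer $\kappa\ge4$. If $\mathcal I_k$ has $N$ jobs, it satisfies the following.
\begin{itemize}
\item[(i)] Every realization has a schedule in which the completion times that exceed one add up to at most $k\gamma N$.
\item[(ii)] Every non-clairvoyant algorithm completes at most $2k\gamma N$ jobs in expectation by time $k/4$.
\end{itemize}
Instance $\mathcal I_0$ has a single task of size one, with $\kappa=4$.

\subsection{Construction}

Let $\mathcal I_k$ have $N$ jobs, $M$ workers, and grid $1/\kappa$. Set
\begin{align*}
\rho=\frac{M\kappa}\gamma,\quad q=\frac{\rho^2N}\gamma,\quad\kappa'=2\rho N\kappa,\quad n=\frac{q^22^{M\kappa'}}{\gamma^2}.
\end{align*}
Instance $\mathcal I_{k+1}$ has $q$ \textit{blocks} of $N$ jobs and grid $1/\kappa'$. For every set $U$ of $\rho$ blocks, it has $n$ \textit{teams} of $M$ workers. In each block of $U$, the $j$-th worker of such a team has the tasks that the $j$-th worker has in $\mathcal I_k$.

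Choose a uniformly random set $B$ of $\rho-1$ blocks. For each block $b\notin B$, one uniformly random team of $B\cup\{b\}$ is \textit{planted} for $b$. Its sizes in block $b$ form an independent copy of $\mathcal I_k$, and its sizes in $B$ equal one. All other teams are \textit{decoys}. Each worker of a decoy independently draws its size vector uniformly among the vectors of positive multiples of $1/\kappa'$ with sum at most one. There are at most $2^{\kappa'}$ such vectors.

For (i), the decoys finish by time one. A planted team follows the schedule of its copy, without idling, and then serves $B$. It finishes by time $\rho N$. The completion times above one thus add up to at most $qk\gamma N+(\rho N)^2=(k+1)\gamma qN$.

\subsection{A planted team is hard to detect}

For (ii), it suffices to treat a deterministic algorithm. Its \textit{view} is everything that it observes up to time $1/2$.

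Fix a set $U$, all sizes outside its $n$ teams, and a possible size array $\sigma$ of a planted team. Compare two cases. In the null case all $n$ teams are decoys. In the other case one uniformly random team has sizes $\sigma$. We claim that the two distributions of the view have total variation distance at most $\gamma/(2q)$.

A view fixes the size of each finished task and gives a strict lower bound for every other task. The size arrays that produce a given view therefore form a product $E_1\times\cdots\times E_n$ over the teams. If the view arises from sizes on the grid, then each $E_a$ contains a decoy array. Indeed, keep the finished sizes, and give each unfinished task the next multiple of $1/\kappa'$ above its attained service. The sizes of a worker then add up to at most $1/2+\rho N/\kappa'\le1$. Hence the decoy distribution $\mu$ satisfies $\mu(E_a)\ge2^{-M\kappa'}$.

Relative to the null case, planting $\sigma$ at team $a$ has likelihood ratio $\lambda_a=\mathbf 1_{\sigma\in E_a}/\mu(E_a)$. Planting it at two different teams $a$ and $a'$ has likelihood ratio $\lambda_a\lambda_{a'}$. In the null case we thus have $E[\lambda_a]=1$, $E[\lambda_a\lambda_{a'}]=1$, and $E[\lambda_a^2]\le2^{M\kappa'}$. The total variation distance is
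\begin{align*}
\frac12E\Big|\frac1n\sum_a\lambda_a-1\Big|\le\frac12\sqrt{\frac{2^{M\kappa'}}n}=\frac\gamma{2q}.
\end{align*}

\subsection{Proof of (ii)}

Choose $b$ uniformly among the blocks outside $B$, and consider two modified instances. In the first, all sizes of the team planted for $b$ are infinite. In the second, all other planted teams are also replaced by decoys. Let $Y$ be the total service that the team planted for $b$ gives to block $b$ by time $1/2$.

In the second instance, condition on $U=B\cup\{b\}$ and on all sizes. Then $b$ is uniform in $U$. So $E[Y]\le M/(2\rho)$ and $\Pr[Y\ge1/\kappa]\le\gamma/2$. Now restore the other planted teams one at a time, conditionally on $B$, $b$, and the identity of the team planted for $b$. By the claim above, this changes the probability by at most $\gamma/2$ in total. Hence $\Pr[Y\ge1/\kappa]\le\gamma$ in the first instance.

We turn the given algorithm into an algorithm for $\mathcal I_k$, whose input plays the role of the copy in block $b$. It samples everything else itself and simulates the first modified instance up to time $1/2$, which uses no real time. If $Y\ge1/\kappa$, it gives up. Otherwise the simulation agrees with the run on $\mathcal I_{k+1}$ for every realization of the copy, because no task of that team could have finished. If $k=0$, no job of block $b$ is then completed by time $1/4$. If $k\ge1$, the new algorithm supplies the simulated service to the real tasks in time $1/\kappa\le1/4$. It then follows the given algorithm for a further time $(k+1)/4-1/2$, and so it stops by time $k/4$.

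By (ii) for $\mathcal I_k$, the given algorithm completes at most $\gamma N+2k\gamma N$ jobs of block $b$ in expectation by time $(k+1)/4$. The blocks of $B$ contain at most $\rho N\le\gamma qN$ jobs. The total is at most $2(k+1)\gamma qN$, which proves (ii).

\subsection{Conclusion}

Let $\nu_k$ be the largest of $20D$ and the parameters $N$, $M$, $\kappa$ of $\mathcal I_k$. The construction gives $\nu_{k+1}\le2^{\nu_k^{O(1)}}$, so $\log^*\nu_D=O(D)$.

In every frame, draw $\mathcal I_D$ afresh and assign its jobs to the applications by a uniformly random permutation. By (i), a clairvoyant scheduler completes at least $0.95N$ jobs. It can choose them independently of the permutation, so each application completes its job with probability at least $0.95$. By (ii), a non-clairvoyant scheduler with speedup at most $D/4$ completes at most $0.1N$ jobs per frame in expectation, whatever it has seen in earlier frames. Thus $\sum_i\mathscr N_i(\pi)\le0.1N$, which proves the theorem.

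\end{document}
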